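\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\title{Myopic Synchronization in Multi-supplier Assembly Systems: Optimality for Monotone Make-to-Order Production and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
A manufacturer who builds one module to order and buys the others has to time its purchases against an uncertain in-house output. Meijer, van Jaarsveld and de Kok showed that a myopic base-stock policy minimizes average costs when one module is bought and the in-house system is an $M/M/1$ queue. We allow any number of purchased modules, with arbitrary fixed lead-times and linear costs, and any uncontrolled Markov production system that is monotone in a sense we define. This includes multi-server lines and fork-join networks with independent interarrival and production times of increasing failure rate (IFR). We prove that, starting without stock, a nested myopic policy minimizes the expected costs at all points in time simultaneously. We also prove a converse. Consider a stable open network of first-come-first-served stations with Poisson arrivals and Markov routing without self-loops, in which production times can be arbitrarily short if there are several stations. The myopic policy is average-cost optimal for all lead-times and costs if and only if the routing never branches and all production times are IFR.
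\end{abstract}

\section{Introduction}

A complex machine is typically put together from a customer-specific module that is built in-house and several modules that are bought. The suppliers quote fixed lead-times, which differ from module to module. The in-house module passes through capacitated workstations, so its completion time is random. A purchased module that comes early must be stored. One that comes late holds up the customer and all other modules.

Meijer, van Jaarsveld and de Kok (2021) solved this problem for one purchased module and one exponential server with Poisson arrivals, and for a single stage in discrete time. Their policy is myopic: it orders up to a Newsvendor quantile of the in-house output over the next lead-time, given the current queue. It is optimal because following this target never requires a negative order. Their theorem leaves open what to do with several lead-times, and for which production systems it suffices to look one lead-time ahead.

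In this paper we address both questions. As in their model, costs are linear, customers wait, and in-house production is not controlled. Our first result concerns any number of purchased modules. We define targets by a nested Newsvendor recursion that looks no further ahead than the longest lead-time. If the production system is a Markov process with non-decreasing paths and a monotone transition law, the resulting policy minimizes the expected costs at every time, starting without stock (Theorem~\ref{thm:opt}). We show that this condition holds for every network in which activities have independent IFR durations and start as soon as enough other activities have finished (Theorem~\ref{thm:network}). Examples are $GI/G/c$ queues, lines with finite buffers and fork-join networks, all with IFR times.

Our second result shows that the conditions are sharp. We take a stable open queueing network with Poisson arrivals, multi-server stations and Markov routing without self-loops. If there are several stations, we assume that production times can be arbitrarily short. The myopic policy then minimizes average costs for all lead-times and costs exactly when each station has one successor and IFR production times (Theorem~\ref{thm:iff}). One rework loop or one non-IFR station thus makes it suboptimal for some lead-time and costs, even with a single purchased module. For the $M/G/c$ queue, at any fixed utilization below one, IFR is necessary and sufficient.

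Related work is discussed in \S\ref{sec:lit}. The continuous time model, the policy and both results are in \S\ref{sec:cont}, together with a method for computing the targets. In \S\ref{sec:disc} we treat networks in discrete time, and \S\ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

One group of related papers deals with several lead-times. Rosling (1989) reduces assembly systems with independent demands to the serial system of Clark and Scarf (1960). His optimal policy is balanced: it never orders more of a module than the modules with longer lead-times can match. Chen and Song (2001) prove that state-dependent echelon base-stock policies are optimal for serial and assembly systems with Markov-modulated demand. Muharremoglu and Tsitsiklis (2008) obtain this structure for serial systems by treating each unit separately. In these two papers the levels are in general not myopic, and Chen, Song and Zhang (2017) develop bounds and heuristics for them. A lower bound on costs follows from optimizing for one point in time only; see Reiman, Wan and Wang (2020), who assume compound Poisson demand. We borrow the balanced form, the treatment of single units and this relaxation. What we add is that the bound is attained for the dependent output of a monotone production network.

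A second group studies myopic policies for a single item. Veinott (1965) shows that they are optimal when the myopic targets remain attainable. Mart\'inez-de-Alb\'eniz and Lago (2010) give sufficient conditions for the optimality of ordering a unit once the probability that its customer arrives within the lead-time exceeds a threshold. Our policy has this form when there is one purchased module. Katircioglu and Atkins (1998) treat renewal demand with IFR interarrival times. Levi, P\'al, Roundy and Shmoys (2007) show that myopic policies can perform arbitrarily badly under general demand. The closest work to ours is Meijer et al.\ (2021), whose optimality theorems in continuous and discrete time we extend.

Our tools come partly from reliability and queueing theory. Monotone Markov processes with monotone paths appear in Brown and Chaganty (1983), and residual lifetimes that decrease stochastically as information accumulates appear in Arjas (1981). Pathwise comparisons of event times are developed by Glasserman and Yao (1992) and, with routing decisions attached to stations, by Baccelli and Foss (1994). Belzunce, Gao, Hu and Pellerey (2004) characterize IFR through weak orderings of residual lifetimes, and Lemma~\ref{lem:ifr} is in that spirit. We prove the versions that we need. We are not aware of earlier work that proves myopic optimality for several lead-times and a production network, or that identifies the networks for which it holds.

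\section{Continuous Time Model}\label{sec:cont}

The end-product consists of one unit each of modules $m_0,m_1,\dots,m_n$. Module $m_0$ is made to order in-house. Module $m_j$, $j\ge1$, is bought with lead-time $L_j$, where $L_1\ge\dots\ge L_n>0$. Assembly takes no time and occurs when a complete set is present. Table~\ref{tab:notation} lists the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
$Z(t)$ & state of the in-house production system\\
$M(t)=g(Z(t))$ & number of modules $m_0$ finished in $[0,t]$\\
$Y_j(t)$ & number of modules $m_j$ ordered in $[0,t]$, zero for $t<0$\\
$N(t)$ & number of end-products assembled in $[0,t]$\\
$\Delta_j$ & $L_j-L_{j+1}$, with $L_{n+1}=0$\\
$h_j$ & holding cost rate of $m_j$, positive for $j\ge1$\\
$p$ & $b+h_0>0$, where $b$ is the waiting cost rate of a customer\\
$H$ & $p+h_1+\dots+h_n$\\
\hline
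\end{tabular}
\end{table}

Let $\mathcal F_t$ be the information at time $t$. It consists of the history of the in-house system and, possibly, independent randomization. The process $Z$ is not affected by purchasing. It is Markov with transition operators $P_s$, so $E[f(Z(t+s))\mid\mathcal F_t]=P_sf(Z(t))$ for bounded measurable $f$. We assume $E[M(t)]<\infty$ for all $t$.

A \emph{policy} is a collection of adapted, non-decreasing, integer-valued processes $Y_1,\dots,Y_n$. Nothing is in stock or on order before time $0$, so
\[
N(t)=\min\{M(t),Y_1(t-L_1),\dots,Y_n(t-L_n)\}.
\]
Costs for customers whose module $m_0$ is unfinished do not depend on the policy. The remaining cost rate is
\begin{equation}\label{eq:cost}
\tilde C(t)=p\,(M(t)-N(t))+\sum_{j=1}^n h_j\,(Y_j(t-L_j)-N(t))
=pM(t)+\sum_{j=1}^n h_jY_j(t-L_j)-HN(t).
\end{equation}
The average costs of a policy are $\limsup_{T\to\infty}T^{-1}\int_0^TE[\tilde C(t)]\,dt$. For $n=1$ this is the objective of Meijer et al.\ (2021).

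\subsection{Inventory policy for modules $m_1,\dots,m_n$}

Suppose for a moment that only the costs at one time $u$ matter. By \eqref{eq:cost}, having the $k$th unit of $m_j$ delivered by time $u$ costs $h_j$, and completing the $k$th end-product earns $H$. The decision on $m_j$ can be postponed until $u-L_j$. Working backwards, we define for $k\ge1$
\begin{equation}\label{eq:recursion}
V_{n+1,k}=H\,\ind\{g\ge k\},\qquad
V_{j,k}=\bigl(P_{\Delta_j}V_{j+1,k}-h_j\bigr)^+,\quad j=n,\dots,1 .
\end{equation}
The cumulative target for $m_j$ in state $z$ is
\[
S_j(z)=\#\{k\ge1:V_{j,k}(z)>0\},
\]
and $S_j(z)-g(z)$ is the target inventory position. The \emph{myopic policy} is
\begin{equation}\label{eq:policy}
Y_1^*(t)=S_1(Z(t)),\qquad
Y_j^*(t)=\min\{S_j(Z(t)),\,Y_{j-1}^*(t-\Delta_{j-1})\},\quad j\ge2 .
\end{equation}
Orders cannot be cancelled, so if a right-hand side in \eqref{eq:policy} is not monotone in $t$, the myopic policy uses its running maximum. For $n=1$, $S_1(Z(t))$ is the smallest $y$ with $P(M(t+L_1)\le y\mid\mathcal F_t)\ge p/H$. This is the Newsvendor rule of Meijer et al.\ (2021).

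We call the production system \emph{monotone} if its state space has a partial order such that:
\begin{enumerate}
\item[(M1)] from every initial state, the paths of $Z$ are non-decreasing;
\item[(M2)] $P_sf$ is non-decreasing for all $s\ge0$ and all bounded, measurable, non-decreasing $f$;
\item[(M3)] $g$ is non-decreasing.
\end{enumerate}
The order is meant to compare cumulative progress. For a single exponential server, one takes as the state the numbers of arrivals and completions so far, ordered componentwise. Theorem~\ref{thm:mono} shows that a monotone system never calls for a cancellation. Proofs are collected in the Appendix.

\begin{theorem}\label{thm:mono}
If the production system is monotone, then each $S_j$ is non-decreasing and $S_j\ge g$. The right-hand sides of \eqref{eq:policy} are non-decreasing in $t$ and have finite means.
\end{theorem}

The decisions that are best for different times $u$ are therefore compatible with each other. This gives the first main result.

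\begin{theorem}\label{thm:opt}
Let the production system be monotone. For any number of purchased modules, any lead-times and any cost rates as above, the myopic policy minimizes $E[\tilde C(u)]$ over all policies, for every $u\ge0$. For $u\ge L_1$ the minimum is
\begin{equation}\label{eq:value}
p\,E[M(u)]-\sum_{k\ge1}E\bigl[V_{1,k}(Z(u-L_1))\bigr].
\end{equation}
In particular, the policy is optimal for every finite horizon, for every discount rate, and for average costs.
\end{theorem}

For average costs the empty start is immaterial, provided that $M(t)\to\infty$. Suppose at most $y$ units of each module are initially in stock or on order. Order each module up to $y$ at time $0$ and follow $\max\{y,Y_j^*\}$. For $u\ge L_1$ the proof of the lower bound \eqref{eq:value} is unchanged. Since $S_j\ge g$, this policy exceeds the bound by at most $H\,E[(y-M(u-L_1))^+]$, which tends to zero.

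\subsection{Production networks}

We next describe a large class of monotone systems. An \emph{activity network} has a countable set of activities with independent durations $X_a\in(0,\infty)$. Each activity $a$ has a family $\mathcal U_a$ of finite sets of activities, its triggers. It starts as soon as all activities in at least one trigger are complete, and then runs without interruption. The empty set is allowed as a trigger. The output $M(t)$ is a non-decreasing measurable function of the set of completed activities. Starts and completions are observed. We assume that almost surely only finitely many activities start in a bounded interval, and that $E[M(t)]<\infty$. The following elements can be combined freely.
\begin{enumerate}
\item \emph{Renewal arrivals.} Each interarrival time is an activity, triggered by the previous one.
\item \emph{Stations with $c$ servers.} The $k$th operation starts when $k$ jobs have reached the station and $k-c$ operations there are complete.
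\item \emph{Finite buffers and limits on work in process.} The $k$th operation also waits for $k-B$ completions at a downstream station, where $B$ is the limit.
\item \emph{Forks and joins.} The $k$th operation waits for $k$ completions at each of several stations. If several modules are built in-house, $M$ is the minimum of their outputs and $h_0$ is the sum of their holding cost rates. The costs of their waiting for each other do not depend on the policy.
\end{enumerate}

For a distribution $G$ write $\bar G=1-G$ and $\omega=\sup\{y:\bar G(y)>0\}$. Recall that $G$ is IFR if $\bar G(y+x)/\bar G(y)$ is non-increasing in $y\in[0,\omega)$ for every $x\ge0$. Exponential, Erlang, uniform and deterministic times are IFR, as are gamma and Weibull times with shape at least one.

\begin{theorem}\label{thm:network}
An activity network with IFR durations is monotone. As the state one may take the elapsed times of all activities, with value $0$ before the start and $\infty$ after completion. Hence Theorem~\ref{thm:opt} applies to it.
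\end{theorem}

For non-exponential durations the targets depend on the elapsed times, so orders may be placed between events. For exponential lines they depend only on the queue lengths, and they are ordered as follows.

\begin{corollary}\label{cor:line}
Consider $d$ exponential multi-server stations in series, with Poisson arrivals and unlimited buffers. Let $q$ be the vector of numbers of jobs at the stations, and $e_i$ the $i$th unit vector. The target inventory position of $m_j$ is a function $s_j(q)$, and
\[
s_j(q)\le s_j(q+e_1)\le s_j(q+e_2)\le\dots\le s_j(q+e_d)\le s_j(q)+1 .
\]
\end{corollary}

With one server and $n=d=1$, these inequalities are Theorems 1 and 2 of Meijer et al.\ (2021), and the optimality of the policy is their Theorem 3.

\subsection{Necessity of the conditions}\label{sec:necessity}

Theorem~\ref{thm:network} excludes random routing and non-IFR durations. To see whether this is needed, we consider \emph{open networks} of the following kind.
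\begin{enumerate}
\item There are $d$ first-come-first-served stations with unlimited buffers. Station $i$ has $c_i<\infty$ servers and i.i.d.\ production times with distribution $G_i$, where $G_i(0)=0$. If $d\ge2$, we also assume $G_i(x)>0$ for all $x>0$ and all $i$.
\item Orders arrive at one or more stations in Poisson streams with total rate $\lambda>0$. After an operation, a job moves to another station or to the exit with fixed probabilities. The move is observed when it happens. Arrivals, production times and moves are independent. A job that exits is a finished module $m_0$.
\item Every station can be reached by an order, and the exit can be reached from every station.
\item The network starts empty and is stable, in the sense that the time between consecutive moments at which it becomes empty has finite mean.
\end{enumerate}
An $M/G/c$ queue with utilization below one is stable in this sense (Whitt 1972). A \emph{successor} of station $i$ is a destination, possibly the exit, to which a job moves from $i$ with positive probability. Let $W(t)$ record the queue lengths and the elapsed times of the operations in progress. Then $Z=(W,M)$ is Markov. Our second main result is the following.

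\begin{theorem}\label{thm:iff}
For an open network satisfying 1--4, the following are equivalent.
\begin{enumerate}
\item[(i)] Every station has exactly one successor, and every $G_i$ is IFR.
\item[(ii)] For every $n$ and all lead-times and cost rates, the myopic policy minimizes $E[\tilde C(u)]$ for every $u$.
\item[(iii)] For $n=1$ and all lead-times and cost rates, the myopic policy minimizes average costs.
\end{enumerate}
If (i) fails, then for $n=1$ there is a lead-time at which the myopic policy has strictly suboptimal average costs for a set of ratios $h_1/H$ of positive Lebesgue measure.
\end{theorem}

The network, including its arrival rate, is fixed in this theorem. It is not enough to show that the targets can decrease, because a myopic policy may remain optimal when they do. Lemma~\ref{lem:drop} supplies the missing step by producing a better policy.

Take $n=1$, write $L=L_1$, and scale the costs so that $h_1=\theta$ and $p=1-\theta$. Define the forecast for unit $k$ and its running maximum by
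\[
F_k(t)=P(M(t+L)\ge k\mid Z(t)),\qquad \hat F_k(t)=\sup_{0\le s\le t}F_k(s).
\]
The myopic policy is $Y^\theta(t)=\#\{k\ge1:\hat F_k(t)>\theta\}$. Let $J_\theta(Y)$ be the average costs of policy $Y$ under cost ratio $\theta$. The next three lemmas concern open networks satisfying 1--4.

\begin{lemma}\label{lem:drop}
Fix $L$, and suppose that with positive probability $F_1$ fails to be non-decreasing. Then there is a $\delta>0$ such that $J_\theta(Y^{\theta+\delta})<J_\theta(Y^\theta)$ for all $\theta$ in a subset of $(0,1-\delta)$ of positive Lebesgue measure.
\end{lemma}

\begin{lemma}\label{lem:ifr}
If $F_1$ is almost surely non-decreasing for every $L>0$, then every $G_i$ is IFR.
\end{lemma}

\begin{lemma}\label{lem:branch}
If $F_1$ is almost surely non-decreasing for every $L>0$, then every station has exactly one successor.
\end{lemma}

Without IFR the loss can be large, as in the periodic-review examples of Levi et al.\ (2007). Fix $L$, the costs and the utilization of an $M/G/1$ queue. Let the production time be $L/2$ with probability $1-\epsilon>\theta$, and $B>L$ otherwise. The myopic policy orders a unit no later than the start of the corresponding job, so its average costs are at least $\lambda\epsilon h_1(B-L)$. Ordering when the job finishes costs $\lambda pL$. The ratio is unbounded as $B\to\infty$.

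\subsection{Computing the targets}

For an $M/M/1$ queue with rates $\lambda$ and $\mu$, recursion \eqref{eq:recursion} is finite for any $n$. Let $r=k-M$ be the number of completions still needed for unit $k$. Jobs beyond the first $r$ are irrelevant, so it suffices to consider pairs $(q,r)$ with $0\le q\le r$, where $q$ is the number of jobs capped at $r$. The transitions are
\[
(q,r)\to(q+1,r)\ \text{ at rate }\lambda\text{ if }q<r,\qquad
(q,r)\to(q-1,r-1)\ \text{ at rate }\mu\text{ if }q>0 .
\]
If $Q$ is this generator, then $V_{n+1}=H\ind\{r=0\}$ and $V_j=(e^{\Delta_jQ}V_{j+1}-h_j)^+$. Output during a time $L_j$ is stochastically at most $\mathrm{Poisson}(\mu L_j)$. Hence $V_j(q,r)>0$ requires $H\,P(\mathrm{Poisson}(\mu L_j)\ge r)>h_j$, which bounds $r$. Since $r$ never increases, this restriction of the state space introduces no error.

\subsubsection{Illustrative example}

Take $\lambda=1$, $\mu=2$, $L_1=2\ln2$, $L_2=\ln2$, $p=5$, $h_1=3$ and $h_2=2$. Table~\ref{tab:example} gives the values that determine the targets. The first row is compared with $h_2$ and the second with $h_1$. For $0$, $1$, $2$ and at least $3$ jobs in the system, the target inventory positions are $1,1,2,3$ for $m_1$ and $1,1,2,2$ for $m_2$. By \eqref{eq:policy}, a unit of $m_2$ is also held back until the matching unit of $m_1$ has been on order for a time $\ln 2$.

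\begin{table}[ht]
\centering
\caption{Values in the recursion, to two decimals}\label{tab:example}
\begin{tabular}{lrrrrrrr}
\hline
$(q,r)$ & $(0,1)$ & $(1,1)$ & $(1,2)$ & $(2,2)$ & $(2,3)$ & $(3,3)$ & $(4,4)$\\
\hline
$e^{\Delta_2Q}V_3$ & 2.50 & 7.50 & 1.53 & 4.03 & 0.67 & 1.63 & 0.52\\
$e^{\Delta_1Q}V_2$ & 3.63 & 7.38 & 2.89 & 5.64 & 1.73 & 3.33 & 1.52\\
\hline
\end{tabular}
\end{table}

\section{Discrete Time Model}\label{sec:disc}

Now let time and all lead-times be integers. Stage $0$ represents customer orders. Each production stage $i=1,\dots,d$ needs one unit from every stage in a non-empty set $\mathcal P_i\subseteq\{0,\dots,i-1\}$. Let $D_t$ be the demand and $C_{i,t}$ the capacity of stage $i$ in period $t$. The cumulative outputs start at zero and satisfy
\begin{equation}\label{eq:discrete}
Z_0(t+1)=Z_0(t)+D_t,\qquad
Z_i(t+1)=\min\Bigl\{Z_i(t)+C_{i,t},\ \min_{l\in\mathcal P_i}Z_l(t+1)\Bigr\},
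\end{equation}
with $M=Z_d$. The vector $(D_t,C_{1,t},\dots,C_{d,t})$ is observed at time $t+1$.

\begin{theorem}\label{thm:discrete}
Suppose the vectors $(D_t,C_{1,t},\dots,C_{d,t})$ are non-negative, integer-valued and i.i.d.\ over periods, with $E[D_t]<\infty$. For any number of purchased modules, the myopic policy minimizes the expected costs in every period.
\end{theorem}

No condition on the shape of the distributions is needed here, and demand and capacities may be dependent within a period. The discrete time model of Meijer et al.\ (2021) is the case $n=d=1$.

\section{Discussion and Conclusion}\label{sec:concl}

We have shown that a nested myopic policy synchronizes any number of fixed lead-time modules optimally with a monotone in-house production system. In such a system the outlook for a given unit can only improve, so a purchase that is justified now stays justified. A non-IFR operation that runs long, or a job that is routed to a long queue, can worsen the outlook. For the open networks of \S\ref{sec:necessity} these are the only obstacles, and each of them makes the myopic policy suboptimal for some lead-time and costs.

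The results have limits. The converse assumes Poisson arrivals and, for several stations, production times that can be arbitrarily short. It does not say that the myopic policy fails for every choice of costs. Evaluating \eqref{eq:recursion} may be expensive for large networks. Finally, we have not considered deliberate idling of the in-house system, or purchased modules that are needed before a capacitated operation. In both cases purchasing and production interact, and our lower bound no longer applies.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Arjas, E. (1981). A stochastic process approach to multivariate reliability systems: notions based on conditional stochastic order. \emph{Mathematics of Operations Research} 6.
\item Baccelli, F. and S. Foss (1994). Ergodicity of Jackson-type queueing networks. \emph{Queueing Systems} 17.
\item Belzunce, F., X. Gao, T. Hu and F. Pellerey (2004). Characterizations of the hazard rate order and IFR aging notion. \emph{Statistics \& Probability Letters} 70.
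\item Brown, M. and N.R. Chaganty (1983). On the first passage time distribution for a class of Markov chains. \emph{Annals of Probability} 11.
\item Chen, F. and J.-S. Song (2001). Optimal policies for multiechelon inventory problems with Markov-modulated demand. \emph{Operations Research} 49.
\item Chen, L., J.-S. Song and Y. Zhang (2017). Serial inventory systems with Markov-modulated demand: derivative bounds, asymptotic analysis, and insights. \emph{Operations Research} 65.
\item Clark, A.J. and H. Scarf (1960). Optimal policies for a multi-echelon inventory problem. \emph{Management Science} 6.
\item Glasserman, P. and D.D. Yao (1992). Monotonicity in generalized semi-Markov processes. \emph{Mathematics of Operations Research} 17.
\item Katircioglu, K. and D. Atkins (1998). New optimal policies for a unit demand inventory problem. Working paper, University of British Columbia.
\item Levi, R., M. P\'al, R.O. Roundy and D.B. Shmoys (2007). Approximation algorithms for stochastic inventory control models. \emph{Mathematics of Operations Research} 32.
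\item Mart\'inez-de-Alb\'eniz, V. and A. Lago (2010). Myopic inventory policies using individual customer arrival information. \emph{Manufacturing \& Service Operations Management} 12.
\item Meijer, M.S., W. van Jaarsveld and A.G. de Kok (2021). Synchronization in a two-supplier assembly system: combining a fixed lead-time module with capacitated make-to-order production. arXiv:2105.08991.
\item Muharremoglu, A. and J.N. Tsitsiklis (2008). A single-unit decomposition approach to multiechelon inventory systems. \emph{Operations Research} 56.
\item Reiman, M.I., H. Wan and Q. Wang (2020). Asymptotically optimal inventory control for assemble-to-order systems. arXiv:1809.08271.
\item Revuz, D. and M. Yor (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\item Rosling, K. (1989). Optimal inventory policies for assembly systems under random demands. \emph{Operations Research} 37.
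\item Veinott, A.F. (1965). Optimal policy for a multi-product, dynamic, nonstationary inventory problem. \emph{Management Science} 12.
\item Whitt, W. (1972). Embedded renewal processes in the $GI/G/s$ queue. \emph{Journal of Applied Probability} 9.
\end{list}

\appendix
\section{Proofs}

\paragraph{Proof of Theorem \ref{thm:mono}}
\begin{proof}
By backward induction on $j$, using (M3) and (M2), $V_{j,k}$ takes values in $[0,H]$, is non-decreasing in the state and is non-increasing in $k$. Hence $S_j$ is non-decreasing, and
\begin{equation}\label{eq:levels}
S_j(z)\ge k\iff V_{j,k}(z)>0 .
\end{equation}
By (M1) and (M3), the process never leaves the set $\{g\ge k\}$. On this set we therefore have $V_{j,k}=H-h_j-\dots-h_n\ge p>0$, so $S_j\ge g$.

By (M1), $S_j(Z(t))$ is non-decreasing in $t$. By induction on $j$, so is each right-hand side of \eqref{eq:policy}. Finally, dropping the holding costs in \eqref{eq:recursion} and using the Markov property gives
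\[
h_j\ind\{V_{j,k}(Z(t))>0\}\le P_{\Delta_j}V_{j+1,k}(Z(t))\le H\,P(M(t+L_j)\ge k\mid\mathcal F_t).
\]
Summing over $k$ yields $E[S_j(Z(t))]\le (H/h_j)E[M(t+L_j)]<\infty$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:opt}}
\begin{proof}
Since $L_j+\Delta_{j-1}=L_{j-1}$, equation \eqref{eq:policy} gives
\begin{equation}\label{eq:unrolled}
Y_j^*(u-L_j)=
\begin{cases}
0,&u<L_1,\\
\min_{j'\le j}S_{j'}(Z(u-L_{j'})),&u\ge L_1.
\end{cases}
\end{equation}
If $u<L_1$, every policy has $N(u)=0$ and $\tilde C(u)\ge pM(u)$, with equality for $Y^*$.

Now fix $u\ge L_1$ and put $t_j=u-L_j$, so that $t_{j+1}=t_j+\Delta_j$ and $t_{n+1}=u$. Consider any policy. We may assume $E[Y_j(t_j)]<\infty$ for all $j$, because otherwise $E[\tilde C(u)]=\infty$. For fixed $k$, let $I_j=\ind\{Y_j(t_j)\ge k\}$ and $\Pi_j=I_1\cdots I_j$, with $\Pi_0=1$. By \eqref{eq:cost},
\[
\tilde C(u)=pM(u)-\sum_{k\ge1}\Gamma_k,\qquad
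\Gamma_k=\Pi_nV_{n+1,k}(Z(u))-\sum_{j=1}^nh_jI_j .
\]
The variable $\Pi_j$ is $\mathcal F_{t_j}$-measurable, with $\Pi_j\le I_j$ and $\Pi_j\le\Pi_{j-1}$. Therefore
\begin{align}
E\bigl[\Pi_jV_{j+1,k}(Z(t_{j+1}))-h_jI_j\bigr]
&\le E\bigl[\Pi_j\bigl(P_{\Delta_j}V_{j+1,k}(Z(t_j))-h_j\bigr)\bigr]\notag\\
&\le E\bigl[\Pi_{j-1}V_{j,k}(Z(t_j))\bigr].\label{eq:step}
\end{align}
Adding these inequalities over $j$ gives $E[\Gamma_k]\le E[V_{1,k}(Z(t_1))]$. Summing over $k$ shows that \eqref{eq:value} is a lower bound on $E[\tilde C(u)]$.

By Theorem~\ref{thm:mono}, $Y^*$ is a policy. By \eqref{eq:levels} and \eqref{eq:unrolled}, it satisfies
\[
I_j=\Pi_j=\Pi_{j-1}\ind\{V_{j,k}(Z(t_j))>0\}.
\]
Both inequalities in \eqref{eq:step} are then equalities, so $Y^*$ attains the bound. The last statement follows by integrating over $u$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:network}}
\begin{proof}
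We first record a comparison that holds for arbitrary durations. Suppose the activities in a set $\mathcal D$ are complete at time $0$, and each other activity has remaining duration $\xi_a\in(0,\infty]$. Put $\tau_a=0$ for $a\in\mathcal D$. For $a\notin\mathcal D$, the start and completion times satisfy
\begin{equation}\label{eq:times}
\sigma_a=\inf_{U\in\mathcal U_a}\max_{a'\in U}\tau_{a'},\qquad \tau_a=\sigma_a+\xi_a,
\end{equation}
where $\max\emptyset=0$. Iterate \eqref{eq:times}, starting from $\tau_a=\infty$ for all $a\notin\mathcal D$. The iterates decrease, and we use their limit to define the times for arbitrary data. When finitely many activities finish in each bounded interval, the limit gives the actual times. Indeed, the iterates never fall below the actual times, and by induction the $m$th completion time is correct after $m$ iterations. Each iteration is monotone in the data, so we obtain:
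\begin{equation}\label{eq:compare}
\text{enlarging $\mathcal D$ or reducing durations does not delay any start or completion.}
\end{equation}

Let $G_a$ be the distribution of $X_a$, with upper endpoint $\omega_a$. The state space is $\prod_a([0,\omega_a)\cup\{\infty\})$, ordered componentwise. Property (M3) holds by assumption.

To check the Markov property, fix $t$ and consider the event that the set of completed activities equals a given finite set. On this event the history, including the elapsed times $z_a$ of the other activities, is determined by the durations of the completed ones. Given those durations, the event restricts the other durations only through the conditions $X_a>z_a$. Hence, given $\mathcal F_t$, the remaining durations are independent, with survival functions $\bar G_a(z_a+\cdot)/\bar G_a(z_a)$.

The process started from a state $z$ can thus be built from independent uniform variables $\zeta_a$ on $(0,1)$. Take $\mathcal D=\{a:z_a=\infty\}$, and for $a\notin\mathcal D$ take
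\[
\xi_a=\inf\{x\ge0:\bar G_a(z_a+x)\le\zeta_a\bar G_a(z_a)\}.
\]
The state at time $s$ is
\[
Z_a(s)=\begin{cases}\infty,&\tau_a\le s,\\ z_a+(s-\sigma_a)^+,&\tau_a>s.\end{cases}
\]
This is non-decreasing in $s$, which is (M1).

Now let $z\le z'$ and use the same $\zeta_a$ for both states. Then $\mathcal D\subseteq\mathcal D'$, and the IFR property gives $\xi'_a\le\xi_a$ for $a\notin\mathcal D'$. By \eqref{eq:compare}, $\tau'_a\le\tau_a$ for all $a$, and $\sigma'_a\le\sigma_a$ for $a\notin\mathcal D'$. Hence $Z(s)\le Z'(s)$, which gives (M2).
\end{proof}

\paragraph{Proof of Corollary \ref{cor:line}}
\begin{proof}
The cumulative numbers of arrivals and of completions at the stations form a Markov chain, so $V_{j,k}$ depends only on $q$ and $k-M$. As $S_j\ge g$, we get $S_j=M+s_j(q)$. Represent a vector of counts by the state in which the lowest-numbered activities of each type are complete and all other elapsed times are zero. An arrival, a move to the next station and an exit each increase this state, so they do not decrease $S_j$. The first two leave $M$ unchanged, and an exit raises it by one. This gives the stated inequalities.
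\end{proof}

\paragraph{Preliminaries for Lemmas \ref{lem:drop}--\ref{lem:branch}}
Let $\phi_r(w)$ be the probability that at least $r$ modules are finished within time $L$ when $W(0)=w$. Then $F_k(t)=\phi_{k-M(t)}(W(t))$, with $\phi_r=1$ for $r\le0$. We use three facts.

\emph{(a) Bounded output.} From any state, the expected number of operations completed within time $L$ is at most
\[
K=\sum_ic_i\Bigl(1+\sum_{m\ge1}G_i^{*m}(L)\Bigr)<\infty .
\]
This holds because a server completes at most its current operation and a renewal number of new ones. In particular, $\sum_{r\ge1}\phi_r(w)\le K$.

\emph{(b) Right-continuity.} Let $w_\epsilon$ be $w$ with all elapsed times increased by a small $\epsilon>0$. Then $\phi_r(w_\epsilon)$ is the probability, starting from $w$, of at least $r$ finished modules by time $L+\epsilon$, given that no event occurs in $[0,\epsilon]$. The probability of this condition tends to one as $\epsilon\downarrow0$, and $M$ is right-continuous. So $\phi_r(w_\epsilon)\to\phi_r(w)$, and each $F_k$ has right-continuous paths.

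\emph{(c) Coupling.} Give each station an independent list of production times and an independent list of destinations. The $m$th operation to start at the station uses the $m$th production time, and the $m$th job to leave it uses the $m$th destination. Operations in progress at time $0$ use their remaining durations. This does not change the law of $(W,M)$. Given the destinations, the number of jobs that have reached a station or the exit is a non-decreasing function of the set of completed arrivals and operations. The times therefore satisfy equations of the form \eqref{eq:times}. An extra job at an empty station can be represented by an arrival activity that lies in $\mathcal D$ instead of having infinite duration. By \eqref{eq:compare}, adding such a job or shortening an operation does not reduce $M(L)$ on any path.

\paragraph{Proof of Lemma \ref{lem:drop}}
\begin{proof}
The moments at which the network becomes empty divide time into i.i.d.\ cycles of finite mean length. At least one module is finished in each cycle.

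\emph{Step 1: the average costs are limits.} For a threshold $\vartheta\in(0,1)$, the target at time $s$ is $M(s)+\#\{r\ge1:\phi_r(W(s))>\vartheta\}$. By (a) it lies between $M(s)$ and $M(s)+K/\vartheta$. Since $Y^\vartheta$ is its running maximum,
\begin{equation}\label{eq:ipbound}
0\le Y^\vartheta(t)-M(t)\le K/\vartheta .
\end{equation}
Moreover, targets from before the last $\lceil K/\vartheta\rceil$ complete cycles are at most $M(t)$. So $Y^\vartheta(t)-M(t)$ depends only on those cycles and the current one.

Under $Y^\vartheta$, the conditional cost $E[\tilde C(t+L)\mid\mathcal F_t]$ is a bounded function of $W(t)$ and $Y^\vartheta(t)-M(t)$. Apart from finitely many initial terms, its integrals over successive cycles form a stationary, finitely dependent and integrable sequence. By the strong law of large numbers and bounded convergence, the limit superior defining $J_\theta(Y^\vartheta)$ is a limit.

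\emph{Step 2: forecasts are often well below their maximum.} For $\eta>0$, call a time $t$ \emph{marked} if for some $k$
\begin{equation}\label{eq:marked}
F_k(t)+2\eta\le\hat F_k(t)\le1-\eta .
\end{equation}
The process $1-F_1(t)=P(M(t+L)=0\mid\mathcal F_t)$ is a non-negative right-continuous supermartingale. Such a process remains zero once it or its left limit reaches zero (Revuz and Yor 1999, Proposition II.3.4). Thus, almost surely, $F_1(t)<1$ implies $\hat F_1(t)<1$.

By the hypothesis and (b), with positive probability there is an interval of times on which $F_1<\hat F_1<1$. This interval precedes the first finished module and so lies in the first cycle. We can therefore choose $0<\eta\le e^{-\lambda L}$ such that the expected time in the first cycle during which \eqref{eq:marked} holds for $k=1$ is positive.

In a later cycle, let $k$ be the index of the first module finished in that cycle. During the cycle, $F_k$ is a copy of $F_1$ in the first cycle, and these copies are i.i.d. Before the cycle, fewer than $k$ orders had arrived, so $F_k$ was at most $1-e^{-\lambda L}\le1-\eta$. Hence, if \eqref{eq:marked} holds with the maximum taken within the cycle, it also holds with $\hat F_k$. The renewal-reward theorem now gives
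\[
\gamma:=\liminf_{T\to\infty}\frac1T\int_0^TP(t\text{ is marked})\,dt>0 .
\]

\emph{Step 3: raising the threshold.} Let $0<\delta<\min\{\eta,\gamma\eta^2/K\}$ and $\theta\in[\eta,1-\eta]$. By \eqref{eq:cost}, a policy $Y$ has
\[
E[\tilde C(t+L)\mid\mathcal F_t]=(1-\theta)E[M(t+L)\mid\mathcal F_t]+\sum_{k=1}^{Y(t)}(\theta-F_k(t)).
\]
As $\hat F_k(t)$ is non-increasing in $k$, the conditional cost of $Y^\theta$ minus that of $Y^{\theta+\delta}$ is
\[
A_\theta(t)=\sum_{k\ge1}\ind\{\theta<\hat F_k(t)\le\theta+\delta\}\,(\theta-F_k(t)).
\]
We integrate over $\theta\in[\eta,1-\eta]$. An index $k$ contributes only if $\eta<\hat F_k(t)<1$, which implies $M(t)<k\le Y^\eta(t)$. By \eqref{eq:ipbound} there are at most $K/\eta$ such indices. For each of them, $\theta$ ranges over a subset of $[\hat F_k(t)-\delta,\hat F_k(t))$, on which $\theta-F_k(t)\ge-\delta$. Each therefore contributes at least $-\delta^2$.

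If $k$ satisfies \eqref{eq:marked}, this whole interval lies in $[\eta,1-\eta]$, and on it $\theta-F_k(t)\ge2\eta-\delta\ge\eta$. Consequently
\[
\int_\eta^{1-\eta}A_\theta(t)\,d\theta\ \ge\ \delta\eta\,\ind\{t\text{ is marked}\}-\delta^2K/\eta .
\]
Take expectations and time averages. Since $|A_\theta(t)|\le K/\eta$, Step 1 and bounded convergence give
\[
\int_\eta^{1-\eta}\bigl(J_\theta(Y^\theta)-J_\theta(Y^{\theta+\delta})\bigr)\,d\theta\ \ge\ \delta\eta\gamma-\delta^2K/\eta>0 .
\]
The integrand is thus positive on a set of positive measure.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:ifr}}
\begin{proof}
Fix a station $i$, write $G=G_i$, and let $\omega$ be its upper endpoint. For $y\in[0,\omega)$, let $w(y)$ be the state with a single job, which is at station $i$ and has elapsed time $y$. Let $0\le y<y'<\omega$. With positive probability the first order reaches station $i$ and is processed there for longer than $y'$ before a second order arrives. The network then visits $w(y)$ and later $w(y')$, while $M=0$. By the hypothesis, $\phi_1(w(y))$ is therefore non-decreasing in $y$, for every $L$.

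Let $\chi_L(x)$ be the probability that a module is finished within time $L$ when the only job is at station $i$ and has remaining duration $x\in(0,\infty]$. By (c), $\chi_L$ is non-increasing, and clearly $\chi_L(x)=\chi_L(\infty)$ for $x>L$.

For $x<L$ we have $\chi_L(x)>\chi_L(\infty)$. To see this, consider the event that no order arrives in $[0,L]$, the lists send the job along a shortest route to the exit, and its later operations take at most $L-x$ in total. This event has positive probability, since either $d=1$ or production times can be arbitrarily short. On this event a module is finished with remaining duration $x$, but not with remaining duration $\infty$. Together with (c), this proves the strict inequality.

We can therefore scale $\chi_L-\chi_L(\infty)$ to a probability density $\psi_L$ that vanishes outside $(0,L]$. The function
\[
y\mapsto\frac1{\bar G(y)}\int_{(y,\infty)}\psi_L(v-y)\,dG(v)
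\]
is a positive multiple of $\phi_1(w(y))-\chi_L(\infty)$, so it is non-decreasing. Its integral over $[0,y]$ is thus convex in $y\in[0,\omega)$. By Tonelli's theorem this integral equals
\[
\Lambda_L(y)=\int_{(0,\infty)}\left(\int_0^{\min\{v,y\}}\frac{\psi_L(v-x)}{\bar G(x)}\,dx\right)dG(v).
\]
The inner integral is at most $1/\bar G(y)$. As $L\downarrow0$, it tends to $1/\bar G(v-)$ if $v\le y$, and to $0$ if $v>y$. By dominated convergence,
\[
\Lambda_L(y)\to\Lambda(y)=\int_{(0,y]}\frac{dG(v)}{\bar G(v-)} .
\]
Hence $\Lambda$ is convex on $[0,\omega)$. In particular it is continuous on $(0,\omega)$, so $G$ has no atoms below $\omega$, and $\Lambda=-\log\bar G$ on $[0,\omega)$. Thus $\log\bar G$ is concave on $[0,\omega)$. Since $\bar G$ vanishes on $[\omega,\infty)$, $G$ is IFR.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:branch}}
\begin{proof}
Suppose station $i$ has at least two successors. Take a shortest route $\mathcal R$ from $i$ to the exit, and a successor $l$ of $i$ other than the second node of $\mathcal R$. Since $\mathcal R$ is shortest and there are no self-loops, $l$ is a station that does not lie on $\mathcal R$. In particular $d\ge2$, so production times can be arbitrarily short. Choose $L>0$ with $\bar G_l(2L)>0$.

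For $q\ge c_l$ and $\mathbf y\in[0,L]^{c_l}$, let $w(q,\mathbf y)$ be the state with $q$ jobs at station $l$, elapsed times $\mathbf y$, and no other jobs. Let $w^+(q,\mathbf y)$ be the same state with one more job, which has just started at station $i$. We make two comparisons, both using the coupling (c).

First, consider the event that no order arrives in $[0,L]$, no operation at $l$ ends in $[0,L]$, and the lists carry a job from $i$ along $\mathcal R$ to the exit within time $L$. These three conditions are independent, and the second has probability at least $\bar G_l(2L)^{c_l}$. So the event has probability at least some $\kappa>0$ that does not depend on $q$ or $\mathbf y$. On this event a module is finished from $w^+(q,\mathbf y)$ but not from $w(q,\mathbf y)$. By (c),
\begin{equation}\label{eq:gain}
\phi_1(w^+(q,\mathbf y))\ge\phi_1(w(q,\mathbf y))+\kappa .
\end{equation}

Second, the networks started from $w(q,\mathbf y)$ and $w(q+1,\mathbf y)$ have the same arrivals and completions until $q+1-c_l$ operations have ended at station $l$. This is because operation $q+1$ at that station cannot start earlier in either network. By (a) and Markov's inequality,
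\begin{equation}\label{eq:parked}
\phi_1(w(q+1,\mathbf y))\le\phi_1(w(q,\mathbf y))+\frac{K}{q+1-c_l}.
\end{equation}
Fix $q$ so large that the last term is at most $\kappa/2$. Then \eqref{eq:gain}, \eqref{eq:parked} and (b) show that, for each $\mathbf y$,
\[
\phi_1\bigl(w(q+1,\mathbf y)_\epsilon\bigr)<\phi_1(w^+(q,\mathbf y))\quad\text{for all sufficiently small }\epsilon>0 .
\]
From $w^+(q,\mathbf y)$, there is a positive probability that the next event is a move from $i$ to $l$ after such a short time $\epsilon$. If no module has been finished yet, $F_1$ then decreases.

It remains to show that, with positive probability, some state $w^+(q,\mathbf y)$ is reached by time $L$ with $M=0$. Fix routes without repeated stations from an entry station to $l$ and from an entry station to $i$. There are two cases.
\begin{enumerate}
\item \emph{The route to $i$ avoids $l$.} Let $q$ orders travel to $l$ one after another, and then let one order travel to $i$, all within time $L$. Let the operations started at $l$ last longer than $L$.
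\item \emph{The route to $i$ passes through $l$.} Choose $\epsilon_0\in(0,L/3)$ with $G_l(\epsilon_0)<G_l(L/3)$. Let $q+1$ orders travel to $l$ one after another within time $\epsilon_0$. Let the first operation at $l$ have a duration in $(\epsilon_0,L/3]$, and let the others started there last longer than $L$. Let the released job follow the rest of the route to $i$ within time $L/3$.
\end{enumerate}
In both cases, let no other orders arrive by time $L$. Each scenario has positive probability, because arrivals are Poisson and production times can be arbitrarily short. So $F_1$ decreases with positive probability, which contradicts the hypothesis.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:iff}}
\begin{proof}
Suppose (i) holds. Each station has one successor and the exit is reachable, so a job visits every station at most once. The number of jobs that have reached a station is the number of external arrivals there plus the number of completions at its predecessors. The system is therefore an activity network with exponential interarrival times and IFR production times. The values $V_{j,k}(Z(t))$ are iterated conditional expectations, so they are the same whether we use $(W,M)$ or the state of Theorem~\ref{thm:network}. That theorem gives (ii), and (ii) implies (iii).

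Suppose (i) fails. By Lemmas~\ref{lem:ifr} and~\ref{lem:branch}, there is an $L$ for which $F_1$ decreases with positive probability. By Lemma~\ref{lem:drop}, the myopic policy is then strictly suboptimal for a set of cost ratios of positive measure. This proves the last statement and shows that (iii) implies (i).
\end{proof}

\paragraph{Proof of Theorem \ref{thm:discrete}}
\begin{proof}
Take as the state space the vectors $z\in\mathbb N_0^{d+1}$ with $z_i\le z_l$ for all $l\in\mathcal P_i$, ordered componentwise. Recursion \eqref{eq:discrete} preserves this set and defines a Markov chain. By induction on $i$, we have $Z_l(t+1)\ge Z_l(t)\ge Z_i(t)$ for $l\in\mathcal P_i$, and hence $Z_i(t+1)\ge Z_i(t)$. This is (M1).

For given demand and capacities, the right-hand side of \eqref{eq:discrete} is non-decreasing in $Z(t)$, again by induction on $i$. This gives (M2). Property (M3) is clear, and $E[M(t)]\le tE[D_0]<\infty$. The proofs of Theorems~\ref{thm:mono} and~\ref{thm:opt} apply without change when all times are integers.
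\end{proof}

\end{document}
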